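# Nested Auxiliary Graphs: Fully Dynamic Connectivity in Optimal Amortized Time for Planar and Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Enforcing contiguity during local search is an instance of fully dynamic graph connectivity, which requires $\Omega(\log n)$ time per operation on $n$ vertices. This bound has been matched for forests and for graphs that come with an embedding that every update respects. For planar graphs without such an embedding, a gap has remained since the 1990s. This paper closes the gap with a deterministic, linear-space data structure that handles edge insertions, edge deletions, and connectivity queries in $O(\log n)$ amortized time, provided only that the graph always excludes a fixed minor. Under the same assumption, a minimum spanning forest is maintained in $O(\log n\log\log n)$ amortized time for word-size integer weights, and in $O(\log n)$ amortized time when degrees are bounded. On a map with $m$ zones and a bounded number of units meeting at any point, the structure also recomputes all zone borders and holes in $O(m+\log n)$ amortized time after an entire branch of a zone's spanning tree changes zones.

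*Subject classifications:* graphs/theory: dynamic connectivity, excluded minors; analysis of algorithms: data structures; government/elections: political districting.

## 1. Introduction

A districting plan groups small geographic units into zones, each of which must be contiguous. Local search examines long sequences of similar plans, so contiguity should be updated from one plan to the next without being recomputed. If only the edges between adjacent units of the same zone are retained, this becomes the *fully dynamic connectivity* problem: keep track of the components of a graph while edges are inserted and deleted.

King et al. (2012) showed that geometry can replace most of this work. Their *geo-graph* decides whether one unit can leave its zone by inspecting the units that touch it, together with a small *auxiliary graph* that has one vertex per zone. The method needs a drawing in the plane, units bounded by simple closed curves, and moves of one unit at a time. Without these conditions, one must return to the dynamic graph structures that they cite as the alternative.

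The exact cost of that alternative has been unknown even for planar graphs. Eppstein et al. (1992) attain the optimal $O(\log n)$ time when an embedding is supplied and every new edge is placed in one of its faces. However, an insertion that preserves planarity may force the embedding to change, and no $O(\log n)$ bound was known when such insertions are allowed.

This paper proves the optimal bound for planar graphs and for every other proper minor-closed class. If every minor of the graph always has at most $d$ times as many edges as vertices, then $t$ operations on $n$ initially isolated vertices take $O(d(n+t\log n))$ time, deterministically (Theorem 2). Planar graphs have $d=3$. The algorithm uses no embedding, dual graph, or separator theorem.

The construction starts from an observation of King et al. (2012): in Kansas, the average unit touches about six others when the units are counties, and about seven when they are census blocks. Sparsity persists across granularities. The data structure therefore maintains auxiliary graphs at $O(\log n)$ granularities at once, each obtained by contracting subtrees of a spanning tree. The difficulty is that a change at one granularity can force several changes at the next. Even a constant multiplier would be fatal over logarithmically many levels, and an additive increase would cost $\log^2 n$. The main technical contribution is a balance condition under which the number of changes at a level is controlled by the *size* of the level below, regardless of how many changes occur there.

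The hierarchy also records the total length and the lightest of the edges across a cut. This gives the results for minimum spanning forests (Theorem 3) and for moves that transfer arbitrarily many units (Theorem 4).

Section 2 reviews earlier work, and §3 defines the hierarchy. Section 4 verifies its sparsity assumption for the graphs of interest, and §5 describes how it is maintained. Section 6 states the main results, §7 applies them to zoning, and §8 concludes. All proofs appear in the appendix.

## 2. Background

Pătraşcu and Demaine (2006) proved that fully dynamic connectivity requires $\Omega(\log n)$ amortized time per operation in the cell-probe model with $O(\log n)$-bit cells. Their bound permits randomization and holds when the graph is always a disjoint union of paths. Sleator and Tarjan (1983) match it for forests. Eppstein et al. (1992) match it for plane graphs by pairing a spanning tree with a spanning tree of the dual, and Eppstein (2003) extends that approach to graphs embedded on surfaces.

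For planar graphs with no prescribed embedding, Eppstein et al. (1996) maintain components and a minimum spanning forest in $O(\log n)$ time per insertion and $O(\log^2 n)$ time per deletion. For connectivity, this was later overtaken by algorithms for general graphs. Building on Holm et al. (2001), Wulff-Nilsen (2013) obtains deterministic amortized time $O(\log^2 n/\log\log n)$, and Huang et al. (2017) obtain expected amortized time $O(\log n(\log\log n)^2)$. The latter authors note that $O(\log n)$ had been reached only for forests and embedded planar graphs. For minimum spanning forests in general graphs, Holm et al. (2015) obtain amortized time $O(\log^4 n/\log\log n)$.

Other models allow different bounds. Łącki and Sankowski (2015) process any sequence of deletions in a planar graph in linear total time. Frigioni and Italiano (2000) switch a vertex of any degree on or off in polylogarithmic time, an operation that is not improved here. In zoning, King et al. (2015) accelerate the geo-graph test, and Ludden et al. (2023) adapt it to three dimensions.

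Several ingredients below are borrowed:

- Nested partitions of a spanning tree, with nontree edges grouped by pairs of parts, are due to Frederickson (1985). Parts with at most two boundary vertices are used as in top trees (Alstrup et al. 2005).
- Maintaining geometrically smaller contractions and rebuilding the small ones more often is standard; see Holm et al. (2001) and the core graph framework of Meierhans et al. (2026).
- Contraction followed by merging parallel edges gives linear-time *static* minimum spanning trees in minor-closed classes (Cheriton and Tarjan 1976, Mareš 2004).
- Leaving the largest child unscanned resembles the heavy-path idea of Sleator and Tarjan (1983).

The new elements are the balance condition, the procedure that restores it, and the count in Lemma 7.

## 3. Definitions and Terminology

All graphs and minors are simple. Let $G=(V,E)$ be a connected graph with $n\ge 2$ vertices and a spanning tree $T$. Each edge has a *length*, and lengths can be added and subtracted in constant time.

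**Definition 1.** For an integer $d\ge1$, the pair $(G,T)$ is *$d$-sparse* if, whenever $V$ is partitioned into $N$ sets that induce subtrees of $T$, at most $dN$ pairs of these sets are joined by an edge of $G$.

The pair is assumed to remain $d$-sparse, for a known $d$, under the following *updates*. Here $1\le k\le n$ is a fixed parameter.

- **Insert** or **Delete** a nontree edge.
- **Mark** or **Unmark** a tree edge, with at most $k$ edges marked at any time.
- **Exchange** an unmarked tree edge $e$ for a nontree edge $f$ such that $T-e+f$ is a tree.

Removing the marked edges divides $T$ into *parts*. The query **Report** identifies the parts containing the endpoints of each marked edge. It also lists every pair of parts joined by a nontree edge, with the total length of those edges. The query **Witness** returns one such edge for a listed pair.

The *median* of three vertices is the vertex common to the three paths of $T$ that join them in pairs.

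**Definition 2.** Let $S\subseteq V$ be a nonempty set of *terminals*. A *fragment* is the vertex set of a component of $T-S$, and its *ends* are the terminals adjacent to it in $T$. The set $S$ is *closed* if each fragment has at most two ends. A *layer* is a closed set together with a designation of each fragment as *free* or *attached*, where every attached fragment has exactly one end.

The *hub* of a terminal consists of that terminal and the fragments attached to it. The *cells* of the layer are its hubs and its free fragments. The *gates* of a cell are its terminal if it is a hub, and its ends if it is free.

Hubs allow a vertex of high degree to be treated without dividing it into several vertices, which could destroy sparsity when no embedding is known.

**Definition 3.** A *hierarchy* is a sequence of layers, at *levels* $0,1,\ldots,L$, with terminal sets $V=S_0\supseteq S_1\supseteq\cdots\supseteq S_L$. A fragment that is attached at level $j-1$ to a vertex of $S_j$ is also a fragment at level $j$. There it is called *hidden*, and it is required to be attached. Every other level-$j$ fragment is *visible*.

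**Definition 4.** Each level $j$ has a set $E_j$ of nontree edges with both endpoints in $S_j$, where $E_0$ contains all nontree edges and $E_0\supseteq E_1\supseteq\cdots\supseteq E_L$. The edges that join distinct level-$j$ cells are divided into *bundles*. Each such edge of $T$ or $E_j$ forms a *solitary* bundle by itself. The remaining edges between a given pair of cells, if there are any, form one *ordinary* bundle. The *degree* $\deg(X)$ of a cell $X$ is the number of bundles of its level incident to it.

The cells and bundles of a level are the vertices and edges of its auxiliary graph.

**Lemma 1.** *The following properties hold.*

A. *A nonempty set is closed if and only if it contains the median of any three of its members. The smallest closed set containing $s\ge1$ given vertices has at most $2s$ members.*

B. *Every cell induces a subtree of $T$, and every tree edge leaving it is incident to one of its gates.*

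C. *Every visible level-$j$ fragment and every level-$j$ cell is a union of level-$(j-1)$ cells, called its* children.

D. *At most two bundles join any pair of cells, and every level-$j$ bundle is a union of level-$(j-1)$ bundles.*

Throughout, let $c=1000d$.

**Definition 5.** At level $j\ge1$, the *volume* $\operatorname{vol}(U)$ of a union $U$ of level-$(j-1)$ cells is the sum of their degrees. Each visible fragment has a designated child of maximum degree, its *core*. The *excess* of the fragment is its volume minus the degree of its core. Level $j$ is *balanced* if every attached visible fragment has volume at most $c$ and every free cell has excess at most $c$.

By Lemma 1D, every cell $X$ above level 0 satisfies

$$\deg(X)\le\operatorname{vol}(X).\tag{1}$$

Balance does not bound the degree of a cell. It only guarantees that the cell can be split without reading the bundles of one exceptional child.

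## 4. Compatibility with Minor-Free Graphs and Geo-Graphs

Let $\Gamma$ be a graph, and let $F$ be a forest in $\Gamma$ that contains all of its vertices. A *rooted extension* $(G,T)$ of $(\Gamma,F)$ adds a vertex $\rho$ and some *dummy* edges incident to $\rho$. The tree $T$ consists of $F$ and one dummy edge to each tree of $F$.

In a geo-graph (King et al. 2012), the units and the exterior $v_0$ divide the plane into areas, each bounded by one simple closed curve. Two areas are *adjacent* if they share a boundary segment, and they *touch* if they share at least one point.

**Lemma 2.** *Let $(G,T)$ be a rooted extension of $(\Gamma,F)$.*

A. *If every minor of $\Gamma$ has at most $d$ times as many edges as vertices, then $(G,T)$ is $(d+1)$-sparse.*

B. *Suppose that $\Gamma$ joins the areas of a geo-graph that touch, at most $q$ areas meet at any point, and every edge of $F$ joins adjacent areas. Then $(G,T)$ is $(9q+1)$-sparse.*

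Part A applies to planar graphs with $d=3$, and to $K_h$-minor-free graphs with $d=O(h\sqrt{\log h})$ (Kostochka 1984, Thomason 1984). It also covers a planar map with $g$ extra adjacencies, such as bridges or ferry routes. An $N$-vertex minor then has at most $\min\{N^2/2,\,3N+g\}\le(3+\sqrt g)N$ edges.

## 5. Maintaining a Balanced Hierarchy

Between rebuilds, the cells of a level $j\ge1$ change only through two kinds of *steps*.

- **Release** an attached visible fragment $K$, making it free. This splits a hub into two cells. The step is *cheap* if $\operatorname{vol}(K)\le6c$.
- **Promote** a vertex $z\in S_{j-1}$ that lies in a free cell $X$, adding it to $S_j$. If $X$ has two ends, then $z$ must lie on the tree path between them. The components of $X-z$ with two ends, of which there are at most two, are free. One visible component with one end may also be chosen to be free. All other components are attached to $z$. This splits $X$ into at most four cells. The step is *cheap* if all but one of these cells have total volume at most $6c$.

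Both steps preserve Definitions 2 and 3. A step does not change the cells or bundles of any other level, viewed as sets of vertices and edges. It does change volumes at the next level.

**Lemma 3.** *Suppose that level $j$ is balanced and a cheap step is then made at level $j-1$. Afterward, the following hold at level $j$.*

A. *Every attached visible fragment has volume at most $6c$.*

B. *Every free cell $X$ satisfies $\operatorname{vol}(X-C)\le5c$, where the* old core *$C$ is the vertex set of its core before the step.*

C. *Every visible fragment has excess at most $11c$.*

The following procedure makes a vertex $x\in S_{j-1}$ a terminal at level $j$, while protecting a nonempty union $P$ of level-$(j-1)$ cells.

> **Raise$_j(x,P)$.** While $x\notin S_j$:
>
> 1. Let $X$ be the level-$j$ fragment containing $x$, and release it if it is attached.
> 2. If $X$ has two ends, let $z$ be the median of $x$ and these ends. Otherwise let $z=x$.
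> 3. Promote $z$. If a one-ended component of $X-z$ contains $P$, choose it to be free; otherwise choose none.

These steps are legal. A hidden fragment contains neither a vertex of $S_{j-1}$ nor a whole level-$(j-1)$ cell, and $z\in S_{j-1}$ by Lemma 1A. The loop runs at most twice, because promoting $z\ne x$ leaves $x$ in a fragment with one end. To *isolate* a level-$(j-1)$ cell $C$ means to call Raise$_j(x,C)$ for each gate $x$ of $C$.

The children of a visible fragment $X$ form a tree under the edges of $T$. A *centroid* of $X$ is a child whose removal from this tree leaves components of volume at most $\operatorname{vol}(X)/2$. Such a child always exists.

> **Restore$_j$.** While level $j$ is not balanced, apply one of these rules.
>
> 1. If an attached visible fragment has volume greater than $c$, release it.
> 2. If a free cell has excess greater than $c$ and volume at most $6c$, isolate a centroid.
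> 3. If a free cell has excess greater than $c$ and volume greater than $6c$, isolate its old core $C$, using the gates that $C$ had before the latest step at level $j-1$. If that step promoted a vertex $z\in C$, then promote $z$ at level $j$ as well, with the same free components.

Every step at a level $j-1<L$ is followed immediately by a complete call to Restore$_j$, before any further step is made at level $j-1$. Thus level $j-1$ is fixed during that call.

Rule 3 is what prevents costs from growing with the level. It first removes everything around the old core and then copies the lower step exactly.

**Lemma 4.** *Under the hypotheses of Lemma 3, Restore$_j$ is well defined, makes only cheap steps, and terminates with level $j$ balanced. Attached visible fragments have volume at most $6c$ throughout. An application of Rule 2 or 3 to a cell $X$ makes at most five promotions, and every fragment that it leaves inside $X$ is disjoint from some union of children of $X$ with volume at least $c/2$.*

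To *expose* a vertex $x$, consider $j=1,\ldots,L$ in order. If $x\notin S_j$, call Raise$_j(x,P)$, where $P$ is the core of the fragment containing $x$.

An update first exposes the endpoints of the one or two edges involved, and then changes those edges. An edge that is inserted or leaves $T$ joins every set $E_j$. An edge that is deleted or enters $T$ leaves every set $E_j$.

**Lemma 5.** *If all levels are balanced before an update, then it makes only cheap steps, and all levels are balanced after it.*

Steps never reduce the number of cells, so each level is rebuilt periodically. Let $t_0$ be the least power of two that is at least $n$, let $t_j=t_0/2^j$, and let $L$ be the largest index with $t_L\ge k$. All levels are built initially. After update number $t$, every level $j\ge1$ for which $t_j$ divides $t$ is discarded, and these levels are rebuilt in increasing order. Whenever one level is rebuilt, so are all levels above it. The time between consecutive builds of a level is a *period* of that level.

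**Lemma 6.** *Suppose that the cells of level $j-1$ have total degree $M$ and that $S_{j-1}$ contains the endpoints of the marked edges. In $O(M+k)$ time, one can build a balanced level $j$ with at most $9M/c+12k$ cells, such that $E_j=\varnothing$ and $S_j$ contains these endpoints.*

The next lemma is the center of the analysis. Its constants do not depend on the level.

**Lemma 7.** *Level $j$ always has at most $120t_j$ cells. For $j\ge1$, at most $56t_j$ steps are made at level $j$ in each of its periods.*

**Lemma 8.** *The hierarchy can be stored in space proportional to its number of cells and bundles, so that each step takes $O(d)$ time, including the work needed to select it. Apart from steps and rebuilds, an update takes $O(L+1)$ time.*

## 6. Main Results

Lemmas 6–8 show that each level contributes $O(d)$ amortized time per update.

**Theorem 1.** *Suppose that $(G,T)$ remains $d$-sparse. A deterministic data structure using $O(dn)$ space processes any $t$ updates in $O(d(n+t\log n))$ total time, including initialization. It answers Report in $O(dk)$ time and Witness in $O(\log n)$ time, in the worst case.*

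With one marked edge, these queries find a replacement for a tree edge or certify that none exists.

**Theorem 2.** *Let $\Gamma$ have $n$ vertices and initially no edges. Suppose that, for a given $d\ge1$, every minor of $\Gamma$ always has at most $d$ times as many edges as vertices. A deterministic data structure using $O(dn)$ space processes any $t$ edge insertions, edge deletions, and connectivity queries in $O(d(n+t\log n))$ total time, while maintaining a spanning forest and the number of components.*

*In particular, the amortized complexity of fully dynamic connectivity is $\Theta(\log n)$ for planar graphs, and for $K_h$-minor-free graphs for every fixed $h\ge3$.*

The condition on minors is a promise about the input and is not tested. The edges that will appear need not be known in advance, and their union over time may be a complete graph.

Lengths can be subtracted when a bundle is split, but minimum weights cannot. Maintaining minima therefore costs a priority queue operation for each change to a bundle.

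**Theorem 3.** *Under the hypotheses of Theorem 2, with $d$ fixed, a minimum spanning forest of an edge-weighted graph $\Gamma$ can be maintained deterministically in linear space and in total time*

A. *$O((n+t\log n)\log\log n)$ on a word RAM, if the weights are integers that fit in a word;*

B. *$O((n+t\log n)\log D)$ using only comparisons of weights, if every degree is always at most $D$, where $D\ge2$.*

## 7. Application to Zoning

Theorem 2 gives a contiguity test that needs only the adjacency lists $N(v)$ of the units. It places no restriction on the move or on the number of zones.

**Corollary 1.** *Suppose that the adjacency graph of $n$ units always excludes a fixed minor. After $O(n\log n)$ preprocessing, the number of contiguous pieces of every zone can be maintained in amortized time $O(\log n)$ per adjacency added or removed, and $O\big(\sum_{v\in U}(1+|N(v)|)\log n\big)$ per reassignment of a set $U$ of units.*

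When a move is specified through spanning trees, its cost need not depend on its size. Suppose that each zone is given with a spanning tree whose edges join adjacent units. A *branch transfer* removes a specified edge from one zone's tree. It then joins one of the two resulting subtrees, by a specified edge between adjacent units, either to the other subtree or to the tree of another zone.

Such a move preserves contiguity, but it can change borders and create holes far from both edges. The auxiliary graph $H$ of King et al. (2012) has a vertex for each zone and a vertex $0$ for the exterior, with an edge between any two that touch. By their Lemma 9, if all zones are contiguous, then the *pockets* of zone $i$ (the groups of zones that fill its holes) are the components of $H-i$ that do not contain $0$.

**Theorem 4.** *Consider a geo-graph with $n$ units, in which at most $q$ areas meet at any point and the touching pairs are given with their shared boundary lengths. Suppose that its $m$ zones are given with spanning trees. Any $t$ branch transfers can be processed in $O(q(n+t(m+\log n)))$ total time. After each transfer, the algorithm reports $H$, the length of the border along each edge of $H$, the population of each zone, and the pockets of every zone, represented as subtrees of one search tree of $H$.*

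## 8. Conclusion

A fixed embedding is not needed for optimal fully dynamic connectivity. It is enough that the graph stays sparse under contraction, as every graph in a proper minor-closed class does. The same property allows the auxiliary graph of a zoning plan to be maintained under branch transfers of any size.

The bounds are amortized, the constants have not been optimized, and no computational experiments are reported. The lower bound concerns arbitrary edge updates, so it does not conflict with the scale-invariant geo-graph test for single-unit moves on a fixed map. Two questions remain open here: whether Theorem 2 holds with worst-case update time, and whether a minimum spanning forest can be maintained in $O(\log n)$ amortized time when degrees are unbounded.

## Appendix. Proofs

### Proof of Lemma 1

A. If a fragment has three ends, then their median lies in the fragment. Conversely, suppose that the median of three terminals is not a terminal. Walking from it toward each of them reaches three distinct ends of its fragment.

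Given $s$ vertices, add the vertices of degree at least three in the smallest subtree containing them. Fewer than $s$ vertices are added, each is a median of three given vertices, and the resulting set contains all of its medians.

B. The only tree edge leaving an attached fragment leads to its terminal. Every tree edge leaving a free fragment leads to one of its ends. Both claims follow.

C. A level-$(j-1)$ cell that contains no vertex of $S_j$ is connected in $T-S_j$, so it lies in one level-$j$ fragment. Any other level-$(j-1)$ cell consists of one vertex of $S_j$ and the hidden fragments at that vertex. Visible fragments are therefore unions of cells of the first kind. A level-$j$ hub consists of one cell of the second kind and some visible fragments.

D. Two disjoint subtrees are joined by at most one tree edge. An edge of $E_j$ joins the terminals of two hubs, and so does any tree edge between those hubs. Since $G$ is simple, each pair of cells has at most one solitary bundle, in addition to at most one ordinary bundle.

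An ordinary level-$(j-1)$ bundle contains no edge of $T$ or of $E_j\subseteq E_{j-1}$. Hence it either lies inside a level-$j$ cell or is contained in one ordinary level-$j$ bundle. Solitary bundles are single edges, so the second claim follows. ∎

### Proof of Lemma 2

Partition $T$ into $N$ subtrees. The one containing $\rho$ belongs to fewer than $N$ pairs, and the others are subtrees of $F$. In part A, contracting the latter gives a minor of $\Gamma$, so at most $dN$ pairs of them are joined by edges.

Part B is the familiar sparsity of map graphs (see Chen et al. 2002), proved here by the sampling method of Clarkson and Shor (1989). Suppose that $p$ pairs of the subtrees avoiding $\rho$ touch, and choose a common boundary point for each pair. Sample each subtree independently with probability $1/q$. Call a pair *surviving* if its two members are the only sampled subtrees at its chosen point. This happens with probability at least $q^{-2}(1-1/q)^{q-2}\ge1/(3q^2)$.

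Place a vertex inside each area. Draw the edges of the sampled subtrees through shared boundary segments, avoiding the chosen points, and draw an edge through the chosen point of each surviving pair. No point serves two surviving pairs. Each area is a disc on the sphere, so the curves from its vertex to distinct boundary points can be drawn without crossings.

Contracting the sampled subtrees shows that the surviving pairs form a planar graph on them. Taking expectations gives $p/(3q^2)\le3N/q$, so $p\le9qN$. ∎

### Proof of Lemma 3

The step splits one cell into at most four. Each existing bundle therefore splits into at most four bundles, and by Lemma 1D at most twelve bundles appear between the new cells. A union of former level-$(j-1)$ cells that had volume at most $c$ now has volume at most $4c+24\le5c$. This proves B, and it proves A for fragments that were already visible.

A fragment becomes visible only if it has just been released at level $j-1$. It then has one child, whose degree is at most $6c$ by (1) and the cheapness of the step. This completes A.

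By (1) and cheapness again, all but one of the cells produced by the step have total degree at most $6c$. Whether or not the old core was split, a free cell thus has excess at most $5c+6c$. Together with A, this proves C. ∎

### Proof of Lemma 4

The following conditions will be shown to hold between applications of the rules:

(a) Every attached visible fragment has volume at most $6c$.

(b) Every free cell has volume at most $6c$, has only one child, or has been free and unchanged since the call began.

They hold initially by Lemma 3.

*Rule 1.* The release is cheap by (a), and it preserves both conditions.

*Rule 2.* Every cell and fragment involved lies in $X$, and $\operatorname{vol}(X)\le6c$. All steps are therefore cheap, and (a) and (b) are preserved. The centroid $Y$ has at most two gates, so at most four promotions are made.

By Lemma 1B, each resulting fragment lies either in $Y$ or in one component of $X-Y$. In the first case it avoids $X-Y$, whose volume is at least the excess of $X$ and hence exceeds $c$. In the second case it avoids children of total volume at least $\operatorname{vol}(X)/2>c/2$.

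*Rule 3.* A cell with one child has excess zero, so (b) shows that $X$ has been unchanged since the call began. It therefore has an old core $C$. By Lemma 3B,

$$\operatorname{vol}(X-C)\le5c\qquad\text{and}\qquad\operatorname{vol}(C)>c.$$

Let $S'$ be the terminal set of level $j-1$ before its latest step. The ends of $X$ and the gates of $C$ belong to $S'$. By Lemma 1A, so does every vertex promoted while $C$ is being isolated. Such a vertex lies outside $C$, with one exception: if $C$ was a hub, then its terminal is promoted last.

Since $C$ induces a subtree and is the protected set, each promotion outside $C$ leaves $C$ within a single free cell. In the exceptional promotion, the rest of $C$ consists of one-ended components, none of which contains $C$. They are all attached, so $C$ lies within the new hub.

Thus $C$ remains within one cell, and all other cells created lie in $X-C$. Any fragment released during the isolation also lies in $X-C$. All of these steps are cheap. Three cases remain.

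1. *The latest step at level $j-1$ did not act on $C$.* Then $C$ is a single child. It is now a free cell by itself, or it contains a level-$j$ terminal and meets no visible fragment.

2. *That step released a fragment $K$ from the hub $C$.* The only visible fragment meeting $C$ is now $K$. It is attached and has one child. Its volume is at most $6c$, by (1) and the cheapness of that step.

3. *That step promoted $z$ in the free cell $C$.* After the isolation, $C$ is a free cell at level $j$ with the same ends that it had at level $j-1$. The same promotion is therefore legal at level $j$. It produces the same cells as at level $j-1$, each with one child, and no attached visible fragment. The volumes of these cells are the degrees of their children. By (1), all but one have total volume at most $6c$, so the promotion is cheap.

In every case there are at most five promotions, (a) holds throughout, and (b) is preserved. Each resulting fragment either avoids $C$, whose volume exceeds $c$, or lies in a single child of $X$. In the latter case it avoids the other children, whose total volume is at least the excess of $X$.

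Every application of a rule makes at least one step. Each promotion enlarges $S_j$, and only finitely many releases can occur between promotions. The call therefore terminates, and it does so only when level $j$ is balanced. ∎

### Proof of Lemma 5

By Lemma 4 and downward induction on the level, if all levels above $j$ are balanced and a cheap step is made at level $j$, then the resulting calls to Restore make only cheap steps and leave all levels above $j$ balanced.

Now consider a call Raise$_j(x,P)$ during an exposure, and let $X$ be the fragment containing $x$. If $X$ is attached, then $\operatorname{vol}(X)\le c$, so all steps are cheap and level $j$ stays balanced.

If $X$ is free, then $\operatorname{vol}(X-P)\le c$. After each step, the child $P$ either lies in a free cell or contains a level-$j$ terminal, in which case it meets no visible fragment. Every cell created that does not contain $P$ lies in $X-P$, as does every attached visible fragment created. Again all steps are cheap and level $j$ stays balanced.

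After the exposures, the edges being changed have both endpoints in every $S_j$. Changing them alters neither the fragments nor their ends, even in an Exchange. At level $j-1$, degrees change only for hubs of vertices in $S_j$, and these hubs lie in no visible level-$j$ fragment. Balance is preserved, as are the conditions of Definition 4. ∎

### Proof of Lemma 6

Root the tree formed by the level-$(j-1)$ cells, and process it from the leaves upward. Select a cell if its degree, plus the degrees of the descendants reachable from it through unselected cells only, exceeds $c$. The sets of cells counted at different selections are disjoint, so at most $M/c$ cells are selected. Each component of unselected cells has volume at most $c$.

Let $S_j$ be the smallest closed set containing the gates of the selected cells, the endpoints of the marked edges, and one arbitrary vertex of $S_{j-1}$. By Lemma 1A,

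$$S_j\subseteq S_{j-1}\qquad\text{and}\qquad|S_j|\le2(2M/c+2k+1).$$

By Lemma 1B, a visible fragment is either a single selected free cell or a connected union of unselected cells. Declare a fragment free if it is of the first kind or has two ends, and attach all others. The level is then balanced.

The fragments with two ends form the edges of a forest on $S_j$. The number of cells is therefore at most $2|S_j|+M/c\le9M/c+12k$.

The required medians are the terminals of the hubs at which the subtree spanned by the given vertices branches. They and the visible fragments are found by traversing the tree of cells. The new bundles are formed by bucket sorting the level-$(j-1)$ bundles according to the cells they join. All of this takes $O(M+k)$ time. ∎

### Proof of Lemma 7

Level 0 has $n\le t_0$ cells. Assume the bound on cells for level $j-1$. By $d$-sparsity and Lemma 1D, that level always has at most $240dt_{j-1}=480dt_j$ bundles. Fix a period of level $j$, possibly an incomplete last one. It contains at most $t_j$ updates, and level $j-1$ is not rebuilt during it.

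*A fixed weight function.* For the analysis, give each level-$(j-1)$ bundle a representative edge. When a bundle is split, the part containing its representative keeps it. Whenever a bundle lacks a representative, appoint one.

An appointment ends before the end of the period only if its edge is deleted or is exchanged into $T$. This happens at most once per update. The period therefore has at most $480dt_j+t_j$ appointments in all.

Place one token on each endpoint of the edge of every appointment, and let $w(U)$ be the number of tokens on a vertex set $U$. The function $w$ does not vary during the period, and

$$w(V)\le(960d+2)t_j\le ct_j.$$

At every moment of the period, each union $U$ of level-$(j-1)$ cells satisfies $\operatorname{vol}(U)\le w(U)$.

*Promotions.* Write $\phi(K)=\max\{w(K)-c/2,\,0\}$, and let $\Phi$ be the sum of $\phi(K)$ over all level-$j$ fragments, hidden ones included. Initially $\Phi\le ct_j$. Only promotions change the fragments. They replace a fragment by disjoint subsets of it, so they never increase $\Phi$.

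Suppose that Rule 2 or 3 is applied to $X$. Then $w(X)>c$. By Lemma 4, each resulting fragment $K$ has $w(K)\le w(X)-c/2$. Consider how many of these fragments have $\phi(K)>0$.

- If there are none, their total contribution is $0<w(X)-c$.
- If there is exactly one, it contributes at most $(w(X)-c/2)-c/2$.
- If there are at least two, they contribute at most $w(X)-2(c/2)$.

Since $\phi(X)=w(X)-c/2$, the potential falls by at least $c/2$ in every case. Rules 2 and 3 are thus applied at most $2t_j$ times, and they make at most $10t_j$ promotions. Each update exposes at most four vertices, and each exposure directly makes at most two promotions at level $j$. The period has at most $18t_j$ promotions.

*Releases.* Each release inside Raise is followed by its own promotion, so there are at most $18t_j$ of these. For the releases made by Rule 1, let

$$\Psi=\sum_{K\text{ attached}}w(K)+\sum_{K\text{ free}}\phi(K).$$

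Initially $\Psi\le ct_j$. A promotion in $X$ replaces $\phi(X)\ge w(X)-c/2$ by terms totaling at most $w(X)$, so it raises $\Psi$ by at most $c/2$. No release raises $\Psi$. A release by Rule 1 has $w(K)>c$, so it lowers $\Psi$ by $c/2$. Hence Rule 1 is applied at most $2t_j+18t_j=20t_j$ times.

*Totals.* The period has at most $18t_j$ promotions and $38t_j$ releases, which gives $56t_j$ steps. Since $M\le w(V)$ and $k\le t_j$, Lemma 6 starts the period with at most $21t_j$ cells. A promotion adds at most three cells and a release adds one. The number of cells never exceeds $(21+54+38)t_j\le120t_j$. ∎

### Proof of Lemma 8

*Records.* All lists are doubly linked.

- A cell stores its degree and its incident bundles. A free cell also points to its one or two tree bundles.
- A bundle stores its two cells, its type, its total length, the bundles of the preceding level that it contains, and the bundle of the next level that contains it, if any.
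- A visible fragment stores its children, its volume, its core, and the cell containing it.
- A level-$(j-1)$ cell points to the visible fragment containing it or, if it contains a vertex of $S_j$, to the level-$j$ hub of that vertex.

The level-$j$ cell containing a given level-$(j-1)$ cell is thus found in constant time.

*Selecting a step.* Steps at level $j-1$ occur only when level $j$ is balanced. Steps at level $j$ replace visible fragments by subsets, which have no larger excess. By Lemma 3C, every visible fragment therefore always has excess at most $11c$. Every child has positive degree, so the fragment has $O(c)$ children.

Scanning the bundles of all children except the core takes $O(c)$ time and finds every tree edge between children. The tree edges leaving a free cell are stored with it. Centroids, medians, gates, and the visible components produced by a promotion can then be computed in $O(c)$ time.

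*Making a step.* Let a cheap step split the level-$j$ cell $X$. In a release, the hub keeps the record of $X$. In a promotion, the cell exempted in the definition of cheapness keeps it. At most three other cells are created, with total volume at most $6c$. Only level-$(j-1)$ bundles incident to their children can change their containing bundle.

Remove each such bundle from its former containing bundle, if it had one, subtracting its length and discarding any record that becomes empty. If it now joins two distinct level-$j$ cells, place it in the appropriate new bundle. This is a solitary bundle if the edge belongs to $T$ or was already solitary at level $j$. Otherwise it is the ordinary bundle for that pair of cells. When the new cells are treated one at a time, this ordinary bundle is found through a temporary pointer stored at the opposite cell. The total time is $O(c)$.

*Informing the next level.* A new bundle between two parts of $X$ lies inside one level-$(j+1)$ cell. Any other new bundle is a subset of one former bundle and inherits its containing level-$(j+1)$ bundle. Thus $O(c)$ list entries change at level $j+1$, and no bundle there changes its edge set or length.

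Outside $X$, only $O(c)$ level-$j$ cells change degree, and none has a net decrease. The volume and core of each affected level-$(j+1)$ fragment not containing $X$ are updated in constant time per change. The fragment containing $X$, or the fragment that has just become visible, is recomputed in $O(c)$ time. Fragments that violate balance are listed, with their old cores, for Restore$_{j+1}$. Level-$j$ fragments created by the step are likewise checked and listed. Since $c=O(d)$, the step takes $O(d)$ time.

*Other work.* An exposure climbs through the hubs of its vertex, spending constant time per level apart from its steps. Inserting an edge creates one solitary bundle per level. Deleting an edge subtracts its length from one bundle per level and discards those that become empty. An Exchange removes $f$ in this way, adds it again as a solitary tree bundle at every level, and relabels the solitary bundles of $e$. ∎

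### Proof of Theorem 1

Lemmas 5 and 6 keep the hierarchy balanced. By Lemma 7, level $j$ has $O(dt_j)$ records, so the space is $O(dn)$. By Lemmas 6–8, building level $j$, making the steps of one period, and discarding the level take $O(dt_j)$ time. There are at most $1+t/t_j$ periods. Summing over the levels and adding the remaining work of Lemma 8 gives $O(d(n+t\log n))$.

Since $t_L<2k$, level $L$ has $O(k)$ cells and $O(dk)$ bundles. The endpoints of marked edges are terminals there, so each cell lies within one part. Report finds the parts by searching the unmarked tree bundles of level $L$, and then groups the nontree bundles by bucket sorting. Witness starts from one of these bundles and repeatedly passes to a contained bundle until it reaches level 0. ∎

### Proof of Theorem 2

Maintain a forest $F$ with one spanning tree for each component of $\Gamma$. Apply Theorem 1, with $k=1$, to a rooted extension of $(\Gamma,F)$. By Lemma 2A, it remains $(d+1)$-sparse.

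Also store $F$ in the dynamic trees of Sleator and Tarjan (1983). These support linking, cutting, rerooting, finding the root, and finding the heaviest edge on a path in $O(\log n)$ amortized time. Root each tree at the endpoint of its dummy edge. A connectivity query compares two roots, and a balanced search tree locates an edge from its endpoints.

To insert $uv$, first Insert it as a nontree edge. If $u$ and $v$ lie in different trees of $F$, Exchange the dummy edge of the tree of $v$ for $uv$, and Delete that dummy edge.

A nontree edge is deleted directly. To delete an edge $e$ of $F$, Mark it, call Report and, if a pair is listed, Witness, and then Unmark it. At this time all dummy edges lie in $T$, and no edge joins different trees of $F$. A witness is therefore exactly an edge of $\Gamma-e$ that reconnects the tree containing $e$.

If a witness $f$ exists, Exchange $e$ for $f$. Otherwise, Insert a dummy edge to the endpoint of $e$ farther from $\rho$, and Exchange $e$ for it. In either case, finish by deleting $e$.

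Each operation uses a constant number of updates, queries, and dynamic tree operations, which proves the upper bound. The number of components is the number of dummy edges in $T$. The lower bound is that of Pătraşcu and Demaine (2006) stated in §2, since disjoint unions of paths are planar and have no $K_3$ minor. ∎

### Proof of Theorem 3

Let each bundle store a lightest edge. Also let it keep a priority queue of the bundles of the preceding level that it contains, keyed by their minimum weights.

A step at level $j$ needs $O(c)$ queue operations at levels $j$ and $j+1$. No minimum weight changes above level $j$, because the edge sets there do not change. If a tie changes which edge is first in a queue, the stored lightest edge remains valid. Adding or removing an edge needs a constant number of queue operations per level, and a rebuild needs one per bundle read. Hence there are $O(n+t\log n)$ queue operations in total, and Report can return a lightest replacement edge.

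Proceed as in Theorem 2, always choosing a lightest replacement. When an inserted edge closes a cycle, exchange a heaviest edge of the tree path for it if that tree edge is heavier. These standard rules keep $F$ minimum.

For A, the reduction of Thorup (2007), applied to the sorting algorithm of Han (2004), gives a deterministic linear-space priority queue for word-size integers. It supports insertion, deletion, and finding the minimum in $O(\log\log n)$ time.

For B, use balanced search trees. It suffices to show that each queue has $O(cD)$ entries. Call a child *principal* if it is the core of a free cell or contains the terminal of a hub. Within a level-$j$ bundle, at most two level-$(j-1)$ bundles join the two principal children. Every other one is incident to a nonprincipal child.

The nonprincipal children have total degree at most $11c$ in a free cell. In a hub whose terminal is not $\rho$, they have total degree at most $6c(D+1)$, since there are at most $D+1$ attached fragments. Finally, a hub with terminal $\rho$ consists of $\rho$ and entire trees of $F$. In the procedures of Theorem 2, at most one nontree edge at a time is incident to $\rho$ or joins different trees of $F$. Each bundle at such a hub therefore contains one edge. ∎

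### Proof of Corollary 1

Apply Theorem 2 to the subgraph of edges whose endpoints share a zone. To reassign $v$, delete its edges to its former zone, move the resulting one-unit piece to the count of its new zone, and insert its edges to that zone. Whenever an edge update splits or joins trees of $F$, adjust the count of the zone containing the edge. ∎

### Proof of Theorem 4

Let $\Gamma$ join the areas that touch, with each edge having the length of the shared boundary. Let $F$ consist of the zone trees and the isolated vertex $v_0$. Apply Theorem 1 to a rooted extension, with $k=m+1$ and all dummy edges marked. Lemma 2B gives $d=9q+1$.

Consider a transfer that removes $e$ and adds $f$. If the zone's dummy edge leads to the subtree being moved, first replace it by a marked dummy edge to the endpoint of $e$ that stays. This takes a constant number of updates. Then Exchange $e$ for $f$.

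The parts of $T$ are now the zones, $\{v_0\}$, and $\{\rho\}$. Every edge of $\Gamma$ between different parts is a nontree edge, so Report returns $H$ and its border lengths in $O(qm)$ time. Populations are maintained in $O(\log n)$ time per transfer by storing Euler tours of the zone trees in balanced search trees (Henzinger and King 1999).

Finally, run a depth-first search of $H$ from $0$. The components of $H-i$ that avoid $0$ are the subtrees, rooted at children of $i$, from which no edge leads to a proper ancestor of $i$. The standard low-point computation (Tarjan 1972) identifies these subtrees for all $i$ in $O(qm)$ time. By Lemma 9 of King et al. (2012), they are the pockets. ∎
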